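# Closed-Form Bayes Ridge Estimation of Inverse Covariance Matrices in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge precision estimator of van Wieringen and Peeters is the posterior mode under a Gaussian prior centered at a target matrix. We prove that the posterior mean also has an analytic expression, up to an error that does not grow with the dimension. For every sample size $n\ge1$, dimension $p$, penalty, target and data set, the exact posterior mean lies between this expression and $1+2/n$ times it in the Loewner order. Evaluating it takes one eigendecomposition. The expression is known in physics as a formal large-$p$ limit; we establish the finite-sample inequality by a maximum principle for a nonlocal equation. The inequality yields a normal approximation to the posterior with no growth condition on $p$, and an explicit marginal likelihood. When $p$ is proportional to $n$, the resulting estimator attains the minimal posterior loss up to a factor $1+O(p^{-2})$, whereas the ridge estimator loses a constant factor.

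*Keywords:* Bayes estimator; high-dimensional precision matrix; $\ell_2$-penalization; maximum principle; shrinkage target

## 1. Introduction

Consider $n$ independent observations from $\mathcal N_p(0,\Sigma)$, with sample covariance matrix $S$ and precision matrix $\Omega=\Sigma^{-1}$. For a penalty $\lambda>0$ and a symmetric target $T$, van Wieringen and Peeters [1] maximize

$$\ln|\Omega|-\operatorname{tr}(S\Omega)-\tfrac\lambda2\|\Omega-T\|_F^2 \tag{1}$$

and obtain the ridge estimator

$$\hat\Omega^{R}=\Big\{\big[\lambda I+\tfrac14(S-\lambda T)^2\big]^{1/2}+\tfrac12(S-\lambda T)\Big\}^{-1}.$$

The case $T=0$ occurs in [2]. The case for this estimator in [1] rests on its explicit form and on its risk in simulations. A Bayesian analysis is the first open direction listed there.

The Bayesian reading of (1) identifies the best estimator for the belief that the penalty expresses. Under squared Frobenius loss this is the posterior mean, whereas $\hat\Omega^R$ is the posterior mode. The mean is an integral of dimension $p(p+1)/2$ over the cone of positive definite (p.d.) matrices. When $p$ is comparable to $n$, it is not close to the mode.

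We determine this integral up to an explicit error, with no assumption on $p$, $\lambda$, $T$ or the data. Section 2 describes the posterior and earlier work. Section 3 states the main theorem and derives posterior uncertainty and the marginal likelihood from it. Section 4 compares the resulting estimator with $\hat\Omega^R$, and Section 5 discusses what remains open. The proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The divided difference $(f(x)-f(x'))/(x-x')$, extended by continuity, is denoted $f[x,x']$. Scalar functions act on symmetric matrices through their eigenvalues.

## 2. The Ridge Estimator as a Posterior Mode

Give $\Omega$ the prior density proportional to $\exp\{-\frac{n\lambda}{4}\|\Omega-T\|_F^2\}$ on the p.d. cone. Before restriction to the cone, each off-diagonal entry has variance $1/(n\lambda)$. The log-posterior is $n/2$ times (1), up to a constant. Put

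$$U=\sqrt{n\lambda}\,\Omega,\qquad X=\sqrt{n/\lambda}\,(S-\lambda T),\qquad \nu=n. \tag{2}$$

The posterior law of $U$ is

$$P_{\nu,X}(dU)\propto |U|^{\nu/2}\exp\{-\tfrac12\operatorname{tr}(XU)-\tfrac14\operatorname{tr}(U^2)\}\,\mathbf 1\{U\succ0\}\,dU. \tag{3}$$

Its mode is $v^0(X)$, where $v^0(x)$ is the positive root of $v^0(v^0+x)=\nu$.

Posteriors of this kind are usually explored by simulation, as in [3]. Targeted ridge estimation is related to Bayesian updating in [4]. Normal approximations to covariance posteriors are available when $p$ is small relative to $n$ [5]. Optimal shrinkage has been studied for rotation-equivariant estimators [6, 7], which cannot use a general target, and for linear combinations of $S^{-1}$ and a target [8].

The closest earlier work is in mathematical physics. The Hermitian analogue of (3) is the Kontsevich–Penner model. Chekhov and Makeenko [9] solved it at leading order of a formal $1/p$ expansion, using the method of Brézin and Gross [10]. Formulas (4) and (5) below are that solution in different coordinates, and we claim no novelty for their form. Rigorous work on such matrix integrals [11, 12] gives the limit of $p^{-2}$ times the log-normalizing constant as a variational problem, when the spectra converge.

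Our contribution is a two-sided inequality for the mean itself. It holds for real matrices of every finite size, for each eigenvalue separately, and uniformly in $X$. We know of no earlier bound of this kind.

## 3. The Bayes Ridge Estimator of the Precision Matrix

### 3.1. Analytic Expression

Let $x_1,\dots,x_p$ be the eigenvalues of $X$. For $\beta\in\mathbb R$ and $c>0$, define the following functions of a real variable $x$:

$$y=x+\beta,\qquad R=\sqrt{y^2+4c},\qquad \theta=\tfrac12(R-y),\qquad \sigma=\tfrac12(R+y).$$

A subscript $j$ denotes evaluation at $x_j$.

**Lemma 1.** *For every $\nu>0$, the equations*

$$\beta=\sum_{j=1}^p\frac1{R_j},\qquad c=\nu+\sum_{j=1}^p\frac{\sigma_j}{R_j} \tag{4}$$

*have exactly one solution with $c>0$. It satisfies $\nu<c<\nu+p$, $\sum_jR_j^{-2}<1$ and $0<\beta<\sqrt p$.*

With this solution, set

$$v(x)=\theta(x)+\sum_{j=1}^p\frac{d_j(x)}{R_j},\qquad d_j(x)=\frac{\theta(x)\theta_j}{c+\theta(x)\theta_j}. \tag{5}$$

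**Theorem 1 (Posterior mean).** *For every real $\nu\ge1$, every $p\ge1$ and every symmetric $p\times p$ matrix $X$,*

$$v(X)\ \preceq\ \mathbb E_{\nu,X}(U)\ \preceq\ v(X)+2\big[(X+\beta I)^2+4cI\big]^{-1/2}.$$

Using (2), define the *Bayes ridge estimators*

$$\hat\Omega^B=(n\lambda)^{-1/2}\,v(X),\qquad \hat\Sigma^B=S-\lambda T+\lambda\hat\Omega^B.$$

**Corollary 1.** *For all $n$, $p$, $\lambda$, $T$ and $S$, both estimators are p.d., and:*

1. $\hat\Omega^B\preceq\mathbb E(\Omega\mid S)\preceq(1+2/n)\,\hat\Omega^B$;
2. $\hat\Sigma^B\preceq\mathbb E(\Sigma\mid S)\preceq(1+2/n)\,\hat\Sigma^B$;
3. $\|\mathbb E(\Omega\mid S)-\hat\Omega^B\|_F^2\le 4/(n\lambda)$.

The last bound sums over all $p^2$ entries, yet it is only four times the variance that the unrestricted prior gives to one entry. It is therefore informative even for very small $n$.

**Remark 1.** The term $\theta$ in (5) is the mode $v^0$ with $x$ shifted by $\beta$ and $\nu$ replaced by $c$. The proof of Lemma 1 shows that nested bisection solves (4). After the eigendecomposition of $S-\lambda T$, evaluating (5) takes $O(p^2)$ operations.

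**Remark 2.** The constants $0$ and $2$ in Theorem 1 leave little room. By Lemma A.3, the lower bound cannot be raised by any fixed positive multiple of $R(X)^{-1}$, and $2$ cannot be replaced by a number below $1$. The theorem is a matrix relative of classical bounds on Mills' ratio [13].

**Remark 3.** The family (3) is conjugate. With the prior held fixed, a further batch of size $n'$ and sample covariance $S'$ adds $n'$ to $\nu$ and $n'S'/\sqrt{n\lambda}$ to $X$. Theorem 1 thus also covers Bayesian updating, and its error does not accumulate over batches.

### 3.2. Posterior Uncertainty

Let $o_1,\dots,o_p$ be orthonormal eigenvectors of $X$. For a symmetric matrix $H$, put

$$W=\sqrt{n\lambda}\,\operatorname{tr}[H(\Omega-\hat\Omega^B)],\qquad \varsigma^2=-2\sum_{i,j}v[x_i,x_j]\,(o_i^{\mathsf T}Ho_j)^2.$$

**Proposition 1.** *For all $n$, $p$, $\lambda$, $T$, $S$ and $H$,*

$$\big|\ln\mathbb E(e^W\mid S)-\tfrac12\varsigma^2\big|\le \frac{2}{\sqrt n}\big(\|H\|_*+\|H\|_*^3\big).$$

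*Hence the posterior law of $W/\varsigma$ tends to $\mathcal N(0,1)$ whenever $n\to\infty$, $\|H\|_*$ is bounded and $\varsigma$ is bounded away from zero. No condition on $p$ is needed.*

A single entry of $\Omega$ corresponds to $\|H\|_*=1$. The proposition therefore gives credible intervals and sign probabilities for individual edges of a graphical model.

### 3.3. Choosing $\lambda$ and $T$

Penalties and targets can be compared through the marginal likelihood. Let $G$ be a symmetric random matrix with density proportional to $e^{-\operatorname{tr}(G^2)/4}$, and let

$$Z_\nu(X)=\mathbb E\big[|G|^{\nu/2}e^{-\operatorname{tr}(XG)/2}\mathbf 1\{G\succ0\}\big].$$

The marginal likelihood is $(2\pi)^{-np/2}(n\lambda)^{-np/4}Z_n(X)/Z_0(-\sqrt{n\lambda}\,T)$. With $d_{ij}=d_j(x_i)$, define

$$\begin{aligned}\Phi_\nu(X)={}&\sum_i\big(\tfrac12\theta_i^2+\beta\theta_i+\nu\ln\theta_i\big)+\tfrac12\sum_{i,j}\ln d_{ij}\\&+\tfrac12\beta^2(\nu+p-c)+\tfrac12\nu^2\ln(c/\nu)+\tfrac14(c^2+3\nu^2)-(\nu+p)c.\end{aligned}$$

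**Proposition 2.** *There is an absolute constant $C$ such that, for all $\nu\ge1$, $p$ and $X$,*

$$0\le\Phi_\nu(X)-2\ln Z_\nu(X)\le Cp\ln(\nu+p+\|X\|),$$

$$|\Phi_1(X)-2\ln Z_0(X)|\le Cp\ln(1+p+\|X\|).$$

As a check, take $X=0$ and $\nu=1$, and let $p\to\infty$. Then $c\sim2p/3$ and $\beta\sim\theta_j\sim\sqrt{p/3}$. The proposition gives $p^{-2}\ln\mathbb P(G\succ0)\to-\frac14\ln3$, the exponent found by Dean and Majumdar [14].

## 4. Comparing Bayes and Penalized Ridge Estimation

### 4.1. Eigenvalue Shrinkage

The two estimators share their eigenvectors. Their eigenvalues are always ordered.

**Proposition 3.** *We have $\hat\Omega^R\prec\hat\Omega^B$. If $\lambda$ is fixed, and $p/n$ and $\|S-\lambda T\|$ are bounded, then all eigenvalues of $\hat\Omega^B-\hat\Omega^R$ lie between two positive constant multiples of $p/n$.*

The posterior standard deviation of a diagonal entry is at most $\sqrt{2/(n\lambda)}$ (see the proof of Lemma A.2). In this setting, a normal approximation centered at $\hat\Omega^R$ therefore fails once $p/\sqrt n\to\infty$.

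### 4.2. Risk

Let $\mathcal R(\Theta)=\mathbb E(\|\Theta-\Omega\|_F^2\mid S)$ be the posterior loss of an estimator $\Theta$, and let $\mathcal R^*$ be its minimum. Call $\Theta$ *of ridge type* if

$$a_1\Theta^2+a_2(S-\lambda T)\Theta+a_3\Theta+a_4I=0 \tag{6}$$

for real coefficients that are not all zero and may depend on the data. This class contains $\hat\Omega^R$. If $T$ is a scalar matrix, it contains every archetypal and alternative estimator of [1] with a scalar target, however the penalty and that target are tuned.

**Proposition 4.**

1. *For every data set, $\mathcal R(\hat\Omega^B)\le\mathcal R^*+4/(n\lambda)$. Consequently, no estimator improves on the frequentist risk of $\hat\Omega^B$ by more than $4/(n\lambda)$ at every $\Omega$.*
2. *Let $\lambda$ be fixed, $n\to\infty$ and $p/n\to\gamma\in(0,\infty)$. Suppose $S-\lambda T$ has bounded norm and its spectral distribution converges to a law with infinite support. Then $\mathcal R(\hat\Omega^B)/\mathcal R^*=1+O(p^{-2})$, whereas $\liminf\mathcal R(\Theta)/\mathcal R^*>1$ for every sequence of estimators of ridge type.*

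### 4.3. Unbiased Estimation with a Noisy Target

Theorem 1 also has a use that involves no prior. Let $\Omega$ be fixed, and let $T=\Omega+G/\sqrt{n\lambda}$ with $G$ independent of the data. In this model $\hat\Omega^R$ is the maximum likelihood estimator.

**Corollary 2.** *Let $n\ge p+2$. Evaluate (5) at $\nu=n-p-1$ and $X=-\sqrt{n/\lambda}\,(S-\lambda T)$, and put $\tilde\Omega=(n\lambda)^{-1/2}[v(X)+X]$. The uniformly minimum variance unbiased estimator $\Omega^*$ of $\Omega$ satisfies*

$$\tilde\Omega\preceq\Omega^*\preceq(1+2/\nu)\,\tilde\Omega,\qquad \|\Omega^*-\tilde\Omega\|_F^2\le4/(n\lambda).$$

## 5. Discussion

The Gaussian prior behind the ridge penalty is nearly as tractable as the Wishart prior. Its posterior mean, its entrywise uncertainty and its marginal likelihood all have explicit approximations with finite-sample error bounds. These hold for arbitrary targets and for $p$ far larger than $n$.

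The optimality in Proposition 4 is relative to this prior. It does not say that $\hat\Omega^B$ has lower risk than $\hat\Omega^R$ at every $\Omega$. Likewise, the intervals of Section 3.2 have posterior coverage, and we make no claim about their frequentist coverage.

Two questions remain. One is the best constant in Theorem 1, which lies in $[1,2]$. The other is whether the method extends to priors that also constrain the condition number.

## Appendix A. Proofs

We derive an exact differential equation for the eigenvalues of the mean and show that $v$ nearly solves it. We then rule out contact between the exact solution and two families of barriers.

A prime denotes differentiation in the scalar variable $x$, with $\mathbf x=(x_1,\dots,x_p)$ and $\nu$ fixed. The symbols $\partial_k$ and $\partial_\nu$ denote total derivatives in $x_k$ and $\nu$, including the dependence through $(\beta,c)$. We repeatedly use

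$$\theta\sigma=c,\qquad \theta+\sigma=R,\qquad \sigma-\theta=y,\qquad d_j=\frac{\theta_j}{\sigma+\theta_j}=-\theta[x,x_j].$$

### A.1. The explicit solution

**Proof of Lemma 1.** Put $q_0=\nu/c$ and $q_j=1/(R_j\theta_j)$ for $j\ge1$. The second equation of (4) says that $\sum_{j=0}^pq_j=1$. For fixed $\beta$, this sum decreases strictly in $c$ from $\infty$ to $0$. So there is a unique root $c(\beta)$, and it lies in $(\nu,\nu+p)$. Since $q_j>R_j^{-2}$, we have $\sum_jR_j^{-2}<1-\nu/c$ at this root.

Put

$$\zeta=\beta+2i\sqrt c,\qquad z_j=x_j+\zeta,\qquad J=1+\sum_j\bar z_j/R_j^3 .$$

Then $|z_j|=R_j$, and $\operatorname{Re}J>\nu/c$ at $c=c(\beta)$. Let $F_1$ and $F_2$ be the left sides minus the right sides in (4). Differentiation gives

$$dF_1+\frac{i}{\sqrt c}\,dF_2=J\,d\zeta+\sum_k\frac{\bar z_k}{R_k^3}\,dx_k-\frac{i}{\sqrt c}\,d\nu .$$

Along $c=c(\beta)$ it follows that $dF_1/d\beta=1/\operatorname{Re}(1/J)>0$. As $F_1$ is negative at $\beta=0$ and positive for large $\beta$, it has a unique zero. Cauchy–Schwarz gives $\beta<\sqrt p$. ∎

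The same differential shows that the solution is smooth in $(\mathbf x,\nu)$, with

$$\partial_k\zeta=-\frac{\bar z_k}{JR_k^3},\qquad |J|>\nu/c. \tag{7}$$

**Lemma A.1.** *Let $s(x)=v(x)+x$, $\alpha=\theta/R$ and $d_0=0$. Then*

$$s'=(1-\alpha)\sum_{j=0}^pq_j(1-d_j^2),\qquad s''=\frac{2(1-\alpha)}R\sum_{j=0}^pq_j\big[\alpha(1-d_j^2)+d_j^2(1-d_j)\big], \tag{8}$$

$$v(v+x)=\nu+\sum_{j=1}^ps[x,x_j], \tag{9}$$

$$\partial_\nu v(x)=\frac1R,\qquad \partial_kv(x)=B(x,x_k):=\frac{2c}{RR_k(RR_k+yy_k+4c)}. \tag{10}$$

*Moreover, $s\ge q_0\sigma$, $\ q_0\sigma/R\le s'\le\sigma/R$, $\ 2\nu/R^3\le s''\le2/R$, and $0<B\le1/(16c)$.*

The kernel $B$ is the universal two-point function of matrix models [15].

*Proof.* Set $\theta_0=0$. By (4),

$$s=\sigma-\sum_{j=1}^p\frac{1-d_j}{R_j}=\sum_{j=0}^pq_j\frac{\sigma^2}{\sigma+\theta_j}.$$

Differentiate, using $\sigma'=1-\alpha$ and $\sigma''=2\alpha(1-\alpha)/R$. This gives (8) and the bounds on $s$, $s'$ and $s''$.

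Put $Y=2v+x$, $g=\sum_j(x-x_j)^{-1}$ and $K=\sum_j[R_j(x-x_j)]^{-1}$. Since $R[x,x_j]=1-2d_j$,

$$Y=R-\sum_jR[x,x_j]/R_j=R(1-K)+g.$$

Near $x=+\infty$, the function $v$ is analytic in $1/x$, jointly with the parameters. Its leading term is $(c+\sum_j\theta_j/R_j)/x=(\nu+p)/x$.

Now

$$4\Big(v^2+xv-\sum_jv[x,x_j]\Big)=R^2(1-K)^2-g^2+2\sum_j\frac{Y(x_j)}{x-x_j}-x^2+2p.$$

The right side is rational, with poles possible only at the $x_j$. The left side is regular there and tends to $4(\nu+p)$ as $x\to+\infty$. Both sides are thus constant, which is (9).

Let $\partial$ be $\partial_\nu$ or $\partial_k$, at fixed $x$. The function

$$2R\,\partial v-R\,\partial g=\tfrac12\partial(R^2)(1-K)-R^2\,\partial K$$

is again rational, with poles possible only at the $x_j$, where $R\,\partial v$ is regular. For $\partial=\partial_\nu$ it has no poles and tends to $2$, so $\partial_\nu v=1/R$. For $\partial=\partial_k$ it vanishes at infinity, so it equals the principal part of $-R/(x-x_k)^2$ at $x_k$. Hence

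$$2R\,\partial_kv=\frac{R-R_k-R'(x_k)(x-x_k)}{(x-x_k)^2}=\frac{RR_k-yy_k-4c}{R_k(x-x_k)^2}.$$

The identity $(RR_k)^2-(yy_k+4c)^2=4c(x-x_k)^2$ now gives (10). The bound on $B$ follows from $RR_k\ge|yy_k|+4c$. ∎

### A.2. The exact equation

Let $\tau_j$ exchange coordinates $1$ and $j$. Call a smooth map $f:\mathbb R^p\to\mathbb R^p$ *admissible* if:

- $f_j=f_1\circ\tau_j$ and $\partial_1f_j=\partial_jf_1$ for all $j$;
- $f_1$ is bounded on every slab $|x_1|\le L$;
- the derivatives of $f_1$ of orders one to three are bounded on $\mathbb R^p$.

For such $f$, define the smooth function

$$\mathcal E[f]=f_1(f_1+x_1)-\sum_{j\ge2}\frac{f_1-f_j}{x_1-x_j}-2\,\partial_1f_1 .$$

The law (3) is orthogonally equivariant, so we may take $X=\operatorname{diag}(\mathbf x)$. Its mean is then diagonal, by invariance under sign changes. Write $u_j=\mathbb E\,U_{jj}$, $v_j=v(x_j)$ and $h_j=h(x_j)$, where $h=1/R$. Theorem 1 asserts that $v_1\le u_1\le v_1+2h_1$ on $\mathbb R^p$.

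**Lemma A.2.** *Let $\nu>0$ and $N=\nu+p+1$. The maps $u$, $v$ and $h$ are admissible, and*

$$\mathcal E[u]=N,\qquad \mathcal E[v]=N-\rho,\qquad\text{where }\rho=s'(x_1)+2c/R_1^4. \tag{11}$$

*Also $\nu\le u_1(u_1+x_1)\le N$ and $\nu\le v_1(v_1+x_1)\le\nu+p$. The statements about $u$ hold for $\nu=0$ too.*

*Proof.* The density (3) is $e^{-\operatorname{tr}(U^2)/4}$ times a log-concave function. The Brascamp–Lieb inequality [16] therefore gives $\operatorname{Var}F(U)\le2\,\mathbb E\|\nabla F\|_F^2$. In particular, $\operatorname{Var}U_{11}\le2$ and $\mathbb E\,U_{1j}^2\le1$ for $j\ge2$.

Applied to powers, the same inequality bounds each central moment of $U_{jj}$ by an absolute constant. Since $u_j=-2\,\partial_j\ln Z_\nu$, the derivatives of $u_1$ are multiples of joint cumulants of the diagonal entries. They too are bounded by absolute constants.

In the integral defining $Z_\nu$, multiply the first row and column of $U$ by $t$. The Jacobian is $t^{p+1}$. Differentiating at $t=1$ gives

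$$N=x_1u_1+\mathbb E\,U_{11}^2+\sum_{j\ge2}\mathbb E\,U_{1j}^2. \tag{12}$$

This proves the bounds on $u_1(u_1+x_1)$, and so $u$ is admissible.

We have $\operatorname{Var}U_{11}=-2\,\partial_1u_1$. Now perturb the entries $X_{1j}=X_{j1}$. The derivative of $\mathbb E\,U_{1j}$ is $-\mathbb E\,U_{1j}^2$. For $x_1\neq x_j$ the perturbation is an infinitesimal rotation of $X$, so by equivariance this derivative also equals $(u_1-u_j)/(x_1-x_j)$. Thus (12) reads $\mathcal E[u]=N$.

By (10), $\partial_jv_1=B(x_1,x_j)=\partial_1v_j$ for $j\ge2$. The same symmetry holds for $h=\partial_\nu v$. By (7), all derivatives of $\zeta$ in $\mathbf x$ are bounded. So are those of $|z|$ on $\operatorname{Im}z\ge2\sqrt\nu$, and those of

$$d_{1j}=\tfrac12-\tfrac12\int_0^1R'\big(x_j+t(x_1-x_j)\big)\,dt.$$

Hence $v$ and $h$ are admissible. Finally, $\partial_1v_1=v'(x_1)+c/R_1^4$. The remaining claims follow from (9) and $0<s'<1$. ∎

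**Lemma A.3 (Behavior at infinity).** *Fix $p$. Let $u$ have parameter $\nu>0$ and let $v$ have parameter $\nu'>0$. As $|x_1|\to\infty$, uniformly in the other coordinates,*

$$|x_1|\,(u_1-v_1)=\nu-\nu'+\mathbf 1\{x_1>0\}+o(1).$$

*Proof.* For $f\in\{u,v\}$, put $r_j=f_j-\max(-x_j,0)=\min(f_j,f_j+x_j)$. By Lemma A.2, $r_1$ is positive, bounded and $O(1/|x_1|)$. Its second derivatives are bounded off $x_1=0$, so $\nabla r_1\to0$ uniformly.

It follows that $(r_1-r_j)/(x_1-x_j)\to0$ uniformly. Indeed, use boundedness of $r$ when $|x_1-x_j|\ge|x_1|/2$, and the mean value theorem between $\mathbf x$ and $\tau_j\mathbf x$ otherwise.

Up to $o(1)$, the quantity $\mathcal E[f]-f_1(f_1+x_1)$ is therefore the same for $f=u$ and $f=v$. Also $\rho=1+\partial_1v_1+c/R_1^4=\mathbf 1\{x_1>0\}+o(1)$. Subtract the two equations in (11) and use $u_1+v_1+x_1=|x_1|+o(1)$. ∎

### A.3. Contact

The next lemma adapts the positive maximum principle for Dunkl operators [17].

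**Lemma A.4.** *Let $f$ and $g$ be admissible, put $w=f-g$, and suppose $w_1\ge0$ on $\mathbb R^p$. Consider a sequence of points along which $x_1$ is bounded and $w_1\to0$. Put $\Gamma=\mathcal E[f]-\mathcal E[g]$ and $D_j=x_1-x_j$. Along the sequence,*

$$\partial_1\Gamma\le o(1). \tag{13}$$

*For any numbers $\ell$ that stay in a compact subset of $(0,\infty)$,*

$$\Gamma+\ell\,\partial_1\Gamma\le\sum_{j:\,D_j>\ell}\frac{D_j-\ell}{D_j^2}\,w_j+o(1). \tag{14}$$

*Proof.* The function $w_1$ is nonnegative and has bounded second and third derivatives. Taylor's formula gives $\nabla w_1\to0$ and $\nabla^2w_1\succeq-o(1)I$.

For $j\ge2$, let $\psi_j(t)=w_1(\mathbf x-t(e_1-e_j))$, so that $\psi_j(D_j)=w_j$. Put

$$P_j=\frac{w_j-w_1}{D_j},\qquad Q_j=\frac{\psi_j(D_j)-\psi_j(0)-D_j\psi_j'(0)}{D_j^2}.$$

The symmetry $\partial_1w_j=\partial_jw_1$ gives $\partial_1P_j=-Q_j$. Since

$$\Gamma=(f_1+g_1+x_1)w_1-2\,\partial_1w_1+\sum_{j\ge2}P_j,$$

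we obtain $\Gamma=\sum_jP_j+o(1)$ and $\partial_1\Gamma\le-\sum_jQ_j+o(1)$.

It suffices to treat subsequences on which each $D_j$ either tends to zero or stays away from zero. In the first case, $P_j=o(1)$ and $Q_j=\frac12\psi_j''(0)+o(1)\ge-o(1)$. In the second, $P_j=w_j/D_j+o(1)$ and $Q_j=w_j/D_j^2+o(1)$. Both claims follow because $w_j\ge0$. ∎

In the rest of this subsection and in A.4, functions without a subscript are evaluated at $x_1$. Put

$$\eta=c/R^2=\alpha(1-\alpha)\le\tfrac14,\qquad \epsilon=\partial_1\zeta .$$

Identify $\mathbb C$ with $\mathbb R^2$ and let $\phi(z)=1/|z|$. Then $\|D\phi\|=|z|^{-2}$ and $\|D^2\phi\|=2|z|^{-3}$.

**Lemma A.5.** *If $\nu\ge0.9$, then $\partial_1\rho=s''+\xi$ with $|\xi|\le\frac32R^{-3}$. If $\nu\ge1$, then $|\epsilon|\le\eta$ and $R\,|\partial_1\epsilon|\le\frac72\eta$.*

*Proof.* By (7), $|\epsilon|=1/(|J|R^2)\le\eta/\nu$. By (10) and the symmetry of $B$,

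$$\xi=\tfrac12(c/R^4)'+2\,\partial_1(c/R^4).$$

The first term has modulus $2c|y|/R^6\le\frac15R^{-3}$. Since $c/R^4=\frac14(\operatorname{Im}z_1^{-1})^2$ and $\partial_1z_1=1+\epsilon$, the second has modulus at most $(1+|\epsilon|)R^{-3}$. This proves the first claim.

The map $z\mapsto\bar z/|z|^3$ is the conjugate of $-\nabla\phi$, so its derivative has norm $2|z|^{-3}$. Also $2\sqrt c\sum_jR_j^{-3}=|\operatorname{Im}J|\le|J|$. Hence

$$\frac{|\partial_1J|}{|J|}\le\frac{2R^{-3}+2|\epsilon|\sum_jR_j^{-3}}{|J|}\le\frac{2|\epsilon|}R+\frac{|\epsilon|}{\sqrt c}.$$

For $\nu\ge1$, differentiating (7) now gives

$$R\,|\partial_1\epsilon|\le|\epsilon|\big(2+4|\epsilon|+|\epsilon|/\sqrt\eta\big)\le\tfrac72\eta.\qquad∎$$

### A.4. Proof of Theorem 1

**Lower bound.** Fix $\nu'\in[0.9,\nu)$. In this part, $v$, $s$, $\rho$ and $R$ have parameter $\nu'$. For $t\ge0$, define the admissible map

$$f^t_j(\mathbf x)=v_j(\mathbf x-t\mathbf 1)-t.$$

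By Lemma A.1, $s_1=v_1+x_1$ increases in every coordinate. Since $f^t_1+x_1=s_1(\mathbf x-t\mathbf 1)$, the function $f_1^t$ decreases in $t$.

We first show that $f_1^t\le u_1$ everywhere when $t$ is large. By Lemma A.3, there is an $L$ such that $f_1^t\le v_1<u_1$ for $x_1\le-L$ and all $t\ge0$. For $x_1\ge-L$, Lemma A.2 gives $u_1+x_1\ge\delta$ for some $\delta>0$. If $f^t_1\ge u_1$ at such a point, then

$$\nu+p\ge(f_1^t+x_1)(f_1^t+t)\ge(u_1+x_1)(u_1+t)\ge\nu+\delta t.$$

This is impossible for $t>p/\delta$.

Let $t^*$ be the least $t\ge0$ with $f^t_1\le u_1$ on $\mathbb R^p$, and suppose $t^*>0$. Choose $t_k\uparrow t^*$ and points at which $f_1^{t_k}>u_1$. Their first coordinates exceed $-L$. They are also bounded above, because $v_1\to0$ as $x_1\to+\infty$, which makes $f_1^{t_k}$ negative. As $f_1^t$ is uniformly Lipschitz in $t$, we have $u_1-f_1^{t^*}\to0$ along these points.

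By (11) and (13), $-\partial_1\mathcal E[f^{t^*}]\le o(1)$ along this sequence. On the other hand, $\mathcal E[f^t](\mathbf x)=(\mathcal E[v]-ts_1)(\mathbf x-t\mathbf 1)$. Lemmas A.1 and A.5, applied at $\mathbf x-t^*\mathbf 1$, give

$$-\partial_1\mathcal E[f^{t^*}]=\partial_1\rho+t^*\partial_1s_1\ge(2\nu'-\tfrac32)R^{-3}\ge0.3\,R^{-3}.$$

Since $R$ is bounded along the sequence, this is a contradiction. So $t^*=0$, that is, $v_1\le u_1$. Let $\nu'\uparrow\nu$.

**Upper bound.** Now $v$ has parameter $\nu$. Put $\Delta=\sup_{\mathbf x}R\,(u_1-v_1)$, which is finite by Lemmas A.2 and A.3. Suppose $\Delta>2$. By Lemma A.3, $x_1$ is bounded along a maximizing sequence.

Apply Lemma A.4 with $f=v+\Delta h$, $g=u$, and at each point of the sequence

$$\ell=\theta+\tfrac12\sigma=\tfrac12(1+\alpha)R.$$

The lower bound gives $w_j\le\Delta/R_j=\Delta q_j\theta_j$. Put $k_j=\theta_j(D_j-\ell)/D_j^2$ if $j\ge2$ and $D_j>\ell$, and $k_j=0$ otherwise. Then (14) implies

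$$\Lambda:=\Gamma+\ell\,\partial_1\Gamma-\Delta\sum_{j=0}^pq_jk_j\le o(1). \tag{15}$$

We show that $\Lambda\ge0.9\,R^{-2}$ at every point, which contradicts (15).

Differentiating (9) in $\nu$ gives $(2v+x)h-\sum_{j\ge1}h[x,x_j]=1$. With (11), this yields

$$\Gamma=\Delta-s'-2c/R^4+\Delta\chi+\Delta^2h_1^2,\qquad \chi=h'-2\,\partial_1h_1 .$$

Hence $\Lambda=\Lambda_1+\Lambda_2$, where

$$\Lambda_1=\Delta\sum_{j=0}^pq_j(1-k_j)-(s'+\ell s''),$$

$$\Lambda_2=-2c/R^4-\ell\xi+\Delta(\chi+\ell\,\partial_1\chi)+\Delta^2\big(h_1^2+\ell\,\partial_1(h_1^2)\big).$$

*The term $\Lambda_1$.* By (8),

$$s'+\ell s''=\sum_{j=0}^pq_j\big[(1-\alpha^3)(1-d_j^2)+(1-\alpha^2)d_j^2(1-d_j)\big]\le\sum_{j=0}^pq_j(1-d_j^3).$$

For $j\ge2$ we have $\theta=\theta_j-d_jD_j$ and $\sigma=\theta_j(1-d_j)/d_j$. Therefore

$$D_j-\ell=(1+d_j)\Big(D_j-\frac{\theta_j}{2d_j}\Big).$$

If $D_j>\ell$, put $m=\theta_j/D_j$. Then

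$$k_j=(1+d_j)\Big(m-\frac{m^2}{2d_j}\Big)\le\frac{d_j(1+d_j)}2\le\frac{1+d_j^3}2.$$

So $\Delta(1-k_j)\ge1-d_j^3$ for every $j$. Keeping only $j=0$ and $j=1$, for which $k_j=0$, we get

$$R^2\Lambda_1\ge(\Delta-1)\Big(\frac{\nu}{\alpha(1-\alpha)}+\frac1\alpha\Big)\ge(\Delta-1)\Big(\frac1{1-\alpha}+\frac2\alpha\Big)\ge5.8\,(\Delta-1).$$

*The term $\Lambda_2$.* Lemma A.5 and $\ell\le R$ give $R^2(2c/R^4+\ell\xi)\le2$. We have $h_1=\phi(z_1)$ and $\partial_1z_1=1+\epsilon$. At $z_1$,

$$R^2D\phi[1]=-(1-2\alpha),\qquad R^3D^2\phi[1,1]=2-12\eta .$$

Thus $\chi=-D\phi[1]-2D\phi[\epsilon]$, so that

$$R^2\chi\ge1-2\alpha-2\eta\ge\tfrac12-2\alpha.$$

Differentiating once more,

$$\partial_1\chi=-D^2\phi[1,1]-3D^2\phi[1,\epsilon]-2D^2\phi[\epsilon,\epsilon]-2D\phi[\partial_1\epsilon].$$

By Lemma A.5,

$$R^3\partial_1\chi\ge-2+12\eta-6\eta-4\eta^2-7\eta\ge-\tfrac52 .$$

Together these bounds give $R^2(\chi+\ell\,\partial_1\chi)\ge-\frac34-\frac{13}4\alpha$. Finally, $\partial_1R\le1-2\alpha+\eta=1-\alpha-\alpha^2$, and so

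$$R^2\big(h_1^2+\ell\,\partial_1(h_1^2)\big)=1-(1+\alpha)\,\partial_1R\ge2\alpha^2 .$$

*Conclusion.* Adding the estimates and using $\Delta>2$,

$$R^2\Lambda\ge5.05\,\Delta-7.8-\tfrac{13}4\Delta\alpha+2(\Delta\alpha)^2\ge2.3-\tfrac{169}{128}>0.9 .$$

This contradicts (15), so $\Delta\le2$. ∎

### A.5. Consequences

**Proof of Corollary 1.** The density (3) vanishes on the boundary of the cone and has an integrable gradient. Integration by parts gives $\nu\,\mathbb E\,U^{-1}=X+\mathbb E\,U$, that is, $\mathbb E(\Sigma\mid S)=S-\lambda T+\lambda\,\mathbb E(\Omega\mid S)$.

We have $v\ge\theta\ge\nu/R$ and $s\ge q_0\sigma\ge\nu/R$. Positive definiteness and the first two claims now follow from $0\le u_j-v_j\le2/R_j$. The third follows from $\sum_jR_j^{-2}<1$. ∎

**Proof of Proposition 1.** With $X_t=X-2tH$,

$$\ln\mathbb E_{\nu,X}\,e^{\operatorname{tr}(HU)}=\int_0^1\operatorname{tr}\big[H\,\mathbb E_{\nu,X_t}(U)\big]\,dt .$$

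Let $v^{(t)}$ be the function (5) for $X_t$. Theorem 1 gives $\|\mathbb E_{\nu,X_t}(U)-v^{(t)}(X_t)\|\le\nu^{-1/2}$. By Lidskii's inequality [18], the ordered spectra of $X_t$ and $X$ differ by at most $2t\|H\|_*$ in $\ell_1$. So (10) gives $\sup_x|v^{(t)}-v|\le t\|H\|_*/(8\nu)$.

We may thus replace the integrand by $\psi(t)=\operatorname{tr}[Hv(X_t)]$, at a cost of at most $\|H\|_*/\sqrt\nu+\|H\|_*^2/(16\nu)$.

The Daleckii–Krein formulas [18] give $\psi'(0)=\varsigma^2$. In an eigenbasis of $X_t$, they express $\psi''(t)$ as $8\sum_{i,j,k}v_{ijk}H_{ij}H_{jk}H_{ki}$, where $v_{ijk}$ is a second divided difference of $v$. Since $0\le v''\le\nu^{-1/2}$, we get $|\psi''|\le4\|H\|_F^3/\sqrt\nu$. Taylor's formula proves the bound. Applying it to real multiples of $H/\varsigma$ gives convergence of the moment generating functions. ∎

**Proof of Proposition 2.** We first show that $\partial_i\Phi_\nu=-v_i$. Put $k=\sum_j\theta_j/R_j=\nu+p-c$. From $d_{ij}=(\theta_i+\theta_j)/(R_i+R_j)$ we get

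$$R_iv_i=\theta_i^2+\beta\theta_i+\nu+\sum_j(1-d_{ij}),\qquad \sum_i(v_i-\theta_i)=\beta k.$$

As $\theta'=-\theta/R$, the derivative of $\Phi_\nu$ in $x_i$ at fixed $(\beta,c)$ is $-v_i$, and its derivative in $\beta$ is zero. For the derivative in $c$, use $\partial\theta/\partial c=1/R$ and

$$d_{ij}\Big(q_i+q_j-\frac1c\Big)=\frac{c-\theta_i\theta_j}{cR_iR_j}.$$

It equals

$$k+\frac{(\nu+p)(c-\nu)}c+\frac{\nu^2-p^2+k^2}{2c}+\frac c2-(\nu+p)=0.$$

At $\mathbf x-t\mathbf 1$ with $t\to\infty$, both $\Phi_\nu$ and $2\ln Z_\nu$ equal $\sum_i[\frac12(t-x_i)^2+\nu\ln t]+o(1)$. For $\Phi_\nu$, use $\beta\to0$, $c\to\nu$ and $\theta_i+\beta=t-x_i+\sigma_i$. For $Z_\nu$, complete the square. Therefore

$$\Phi_\nu(X)-2\ln Z_\nu(X)=\int_0^\infty\sum_i(u_i-v_i)(\mathbf x-t\mathbf 1)\,dt\ge0 .$$

Split the integral at $t_0=\|X\|+N^3$. Below $t_0$, Theorem 1 bounds the integrand by $2\beta$. By (7), $\tilde t=t-\beta$ has derivative $\operatorname{Re}(1/J)>0$. Also $\beta\le\sum_j[(x_j-\tilde t)^2+4]^{-1/2}$ and $\beta^2<p$. Hence

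$$\int_0^{t_0}\beta\,dt=\int\beta\,d\tilde t+\int\beta\,d\beta\le Cp\ln t_0.$$

Above $t_0$, all coordinates are at most $-L$, where $L=t-\|X\|$. The nonnegative function $r_1=u_1+x_1$ is at most $N/L$ on this region, and its second derivatives are bounded on $\mathbb R^p$ by an absolute constant. So each first derivative is at most $C\sqrt{N/L}$ in modulus on the region. The equation $\mathcal E[u]=N$ gives

$$u_1r_1=\nu+\sum_{j\ge2}\frac{r_1-r_j}{x_1-x_j}+2\,\partial_1r_1\le\nu+Cp\sqrt{N/L}.$$

Since $v_1(v_1+x_1)\ge\nu$, it follows that $u_1-v_1\le Cp\sqrt N L^{-3/2}$. This part of the integral is thus at most $Cp$, which proves the first claim.

For the second claim, put $K=\|X\|+\sqrt{p+2}$. Lemma A.2 gives $\mathbb E_{\nu,X}(U)\preceq KI$ for $\nu=0,1$. Jensen's inequality yields $Z_0/Z_1=\mathbb E_{1,X}|U|^{-1/2}\ge K^{-p/2}$. Restricting the integral for $Z_1$ to $U\succ I/K$, shifting by $I/K$ and applying Jensen's inequality again yields $Z_1/Z_0\ge K^{-p/2}e^{-2p}$. ∎

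**Proof of Proposition 3.** By (9),

$$(v-v^0)(v+v^0+x)=\sum_js[x,x_j]>0.$$

Under the stated bounds, $c\asymp n$ and $y=O(\sqrt n)$ on the convex hull of the spectrum of $X$. There, Lemma A.1 shows that $s'$ stays away from both $0$ and $1$, and $v+v^0+x\asymp\sqrt n$. So $v-v^0\asymp p/\sqrt n$. Divide by $\sqrt{n\lambda}$. ∎

**Proof of Proposition 4.** We have $\mathcal R(\Theta)=\mathcal R^*+\|\Theta-\mathbb E(\Omega\mid S)\|_F^2$. Part 1 follows from Corollary 1 and averaging over the prior.

For part 2, equations (12) and (9) and Theorem 1 give

$$n\lambda\,\mathcal R^*=\sum_i\big[N-u_i(u_i+x_i)\big]=\sum_{i,j}\big(1-s[x_i,x_j]\big)+O(p)\asymp p^2 .$$

This proves the claim about $\hat\Omega^B$.

Suppose $\mathcal R(\Theta)/\mathcal R^*\to1$ along a subsequence. Then $\|\Theta-\hat\Omega^B\|_F^2=o(p)$. Normalize the coefficient vector in (6) to unit length, and pass to a subsequence on which it converges along with $\beta/\sqrt n$ and $c/n$. By (5), $(n\lambda)^{-1/2}v(\sqrt{n/\lambda}\,m)$ converges locally uniformly to a real-analytic function $\omega(m)$.

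By Cauchy–Schwarz, substituting $\hat\Omega^B$ into (6) leaves a matrix of nuclear norm $o(p)$. With $Q=\omega(\lambda\omega+m)$, it follows that

$$(a_1-\lambda a_2)\,\omega^2+a_3\,\omega+a_2Q+a_4=0$$

on the support of the limiting spectral law. That support is bounded and infinite, so the identity holds on $\mathbb R$.

By (9), $1\le Q\le1+\gamma$. The bound $s''\ge2\nu/R^3$ shows that $Q$ is strictly increasing. Since $\omega\to\infty$ as $m\to-\infty$, we get $a_1=\lambda a_2$ and $a_3=0$, and then $a_2=a_4=0$. This contradicts the normalization. ∎

**Proof of Corollary 2.** Put $M=S-\lambda T$. Up to a factor depending only on $\Omega$, the joint density of $(S,T)$ is

$$|S|^{(n-p-1)/2}\exp\{-\tfrac{n\lambda}4\|T\|_F^2-\tfrac n2\operatorname{tr}(\Omega M)\}.$$

This is a full-rank exponential family, so $M$ is complete and sufficient. By the Lehmann–Scheffé theorem, $\Omega^*=\mathbb E(T\mid M)$.

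Given $M$, the matrix $U=\sqrt{n/\lambda}\,S$ has law (3) with the stated $\nu$ and $X$. Also $T=(U+X)/\sqrt{n\lambda}$. The claims follow from Theorem 1, together with $s\ge\nu/R$ and $\sum_jR_j^{-2}<1$. ∎
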